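\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,mathtools,enumerate}
\usepackage[round]{natbib}
\usepackage[letterpaper,margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand\R{\mathbb{R}}
\renewcommand\P{\mathbb{P}}
\newcommand\E{\mathbb{E}}
\newcommand\eps{\varepsilon}
\newcommand\cT{\mathcal{T}}
\newcommand\cG{\mathcal{G}}
\newcommand\cH{\mathcal{H}_0}
\newcommand\one{\mathbf{1}}
\newcommand\bFDP{\textnormal{bFDP}}

\title{Overfitting stops at the margin: Local false discovery\\ rate control for arbitrary learned boundaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The support line procedure of Soloff, Xiang and Fithian learns one $p$-value threshold and controls the probability that its last rejection is false. With side information, one would rather learn a separate threshold for each hypothesis. Fitting so many thresholds invites overfitting, which existing finite-sample methods handle by hiding part of the data or by restricting the model. We show that neither precaution is needed at the rejection boundary. Our procedure maximizes a smoothed, randomly weighted support line objective over an arbitrary class of thresholds. Whatever the class, the weighted number of nulls in the margin around the fitted boundary has moment generating function at most that of a Gamma variable, whose mean is what one would expect for a boundary fixed in advance. Consequently, the realized false discovery proportion in a margin of nominal size $k$, counting regions with no boundary as error-free, exceeds its target by at most order $k^{-1/2}$. This holds in each subgroup that has its own intercept, and no complexity term appears. We also give a matching lower deviation bound, allow inexact optimization, adapt to null proportions that vary with covariates, and bound the regret relative to the Bayes rule.
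\end{abstract}

\section{Introduction}\label{sec-intro}

A scientist who screens many hypotheses has to decide where her list of discoveries should end, since each entry will cost something to follow up. If a false discovery costs $\omega$ times what a true one earns, the list should end where the chance of a false discovery reaches $\alpha=1/(1+\omega)$. That chance is the {\em local false discovery rate} \citep[lfdr,][]{efron}. The false discovery rate \citep[FDR,][]{bh} averages over the whole list and does not locate this point.

\citet{sxf} showed how to locate it with a finite-sample guarantee. Given $p$-values $p_1,\ldots,p_m$ and a level $\ell\in(0,1]$, their {\em support line} (SL) procedure rejects up to a maximizer of
\begin{equation}\label{eq-sl}
\sum_{i=1}^m\Big(1\{p_i\le t\}-\frac{t}{\ell}\Big),\qquad t\ge0.
\end{equation}
Under independence, its last rejection is null with probability exactly $\pi_0\ell$, where $\pi_0$ is the null proportion. This probability is now called the {\em boundary FDR} \citep{xsf}.

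One threshold is seldom enough. Hypotheses come with covariates that bear on their plausibility and on the power of their tests, so the lfdr reaches $\alpha$ at a different $p$-value for each of them. It is natural to replace $t$ in \eqref{eq-sl} by a vector $(t_1,\ldots,t_m)$ and to maximize over splines, trees or neural networks. A flexible model, however, will bend its boundary to capture null $p$-values that happen to be small.

The FDR literature guards against this by masking the $p$-values \citep{adapt}, by fitting on held-out folds \citep{ihw}, by paying for the Rademacher complexity of the model \citep{sabha}, or by assuming a stable fit \citep{perets}. Results on the boundary FDR take similar precautions. \citet{zhu} allow weights that are independent of the $p$-values. The local knockoff filter of \citet{osl} allows an ordering that is blind to the null signs; see also \citet{xw} for symmetric nulls and \citet{gao} for conformal $p$-values. In each of these methods, the unmasked data choose a single cutoff along a given ordering, and the guarantee is an expectation concerning a single hypothesis.

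This paper shows that, at the boundary, the whole model can be fitted to the unmasked data. Maximizing the objective may put too many nulls {\em inside} the rejection region, but it cannot put too many on its {\em edge}. For $m=10^6$, $\ell=0.2$ and bandwidth $h=10^{-3}$, for example, the boundary false discovery proportion defined below is at most $0.217$ with $95\%$ probability. The same bound applies to a model with one parameter and to a model with a million.

Let $H_i=0$ if the $i$th hypothesis is null and $H_i=1$ otherwise, and write $\cH=\{i:H_i=0\}$ and $\pi_0=|\cH|/m$. Unless stated otherwise, we condition on the $H_i$ and on all side information, and we assume only that
\begin{equation}\label{eq-model}
(p_i)_{i\in\cH}\ \text{are iid Unif}(0,1)\text{ and independent of }(p_i)_{i\notin\cH}.
\end{equation}
The joint law of the non-null $p$-values is unrestricted.

\subsection{Learning a boundary by weighted classification}

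A {\em model} is a nonempty set $\cT\subseteq[-\infty,\infty]^m$ of threshold vectors together with a penalty $J:\cT\to[0,\infty)$. Both may depend on the side information in any way. Fix a bandwidth $h>0$, let $\sigma(u)=1/(1+e^{-u})$ be the logistic function, and let $\kappa=\sigma'=\sigma(1-\sigma)$. We replace the indicator in \eqref{eq-sl} by the soft rejection $\sigma((t_i-p_i)/h)$, whose null expectation is
\[
C(t_i)\coloneqq\int_0^1\sigma\Big(\frac{t_i-u}{h}\Big)\,du .
\]
Draw iid $\textnormal{Exp}(1)$ weights $a_1,\ldots,a_m$, independent of the data. The {\em support surface} procedure finds a maximizer $\hat t$ over $\cT$ of
\begin{equation}\label{eq-objective}
\Lambda(t)\coloneqq\sum_{i=1}^m\Big\{a_i\,\sigma\Big(\frac{t_i-p_i}{h}\Big)-\frac{C(t_i)}{\ell}\Big\}-J(t),
\end{equation}
and rejects the hypotheses with $p_i\le\hat t_i$. A measurable maximizer exists if $\cT$ is closed and $J$ is lower semicontinuous. Smoothing a classification objective goes back at least to \citet{horowitz}, and the weights are those of the Bayesian bootstrap \citep{rubin}. We use this particular pair because logistic smoothing and exponential weights together satisfy an exact algebraic identity.

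\subsection{The false discovery proportion at the boundary}

To judge a boundary, we ask which discoveries would be gained or lost if it moved slightly. Suppose the thresholds move from $t$ to $t+sh\psi$, for a nonzero direction $\psi\in[0,1]^m$. The choice $\psi=\one$ moves all of them, and the indicator of a subgroup moves only that subgroup's. The $i$th weighted soft rejection changes at rate $\psi_iw_i(t)$, where
\[
w_i(t)\coloneqq a_i\,\kappa\Big(\frac{t_i-p_i}{h}\Big).
\]
This weight decays exponentially in $|p_i-t_i|/h$, so it picks out a margin on both sides of the boundary. The null mass and the total mass of the margin are
\[
V_\psi(t)\coloneqq\sum_{i\in\cH}\psi_iw_i(t),\qquad W_\psi(t)\coloneqq\sum_{i=1}^m\psi_iw_i(t).
\]
The boundary FDR records no error when nothing is rejected. With many thresholds, the boundary can be absent for some hypotheses and present for others. Since $C'(t_i)=\sigma(t_i/h)-\sigma((t_i-1)/h)$ is a smoothed indicator of $0<t_i<1$, the fraction for which it is present is
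\[
A_\psi(t)\coloneqq\frac{\sum_i\psi_iC'(t_i)}{\sum_i\psi_i}.
\]
We define the {\em boundary false discovery proportion} as
\begin{equation}\label{eq-bfdp}
\bFDP_\psi(t)\coloneqq A_\psi(t)\cdot\frac{V_\psi(t)}{W_\psi(t)},
\end{equation}
with $0/0=0$. The factor $A_\psi$ is observable, so an upper bound on $\bFDP_\psi$ always gives one on the null fraction $V_\psi/W_\psi$ itself.

Call $\psi$ {\em free} if $t+s\psi\in\cT$ and $J(t+s\psi)=J(t)$ for all $t\in\cT$ and $s\in\R$. Thus $\one$ is free in any model with an unpenalized intercept. Any collection of subgroups, overlapping or not, can be made free by giving each an intercept. The nominal margin size and the target level in direction $\psi$ are
\[
k_\psi\coloneqq\frac h\ell\sum_{i=1}^m\psi_i,\qquad
\alpha_\psi\coloneqq\ell\cdot\frac{\sum_{i\in\cH}\psi_i}{\sum_{i=1}^m\psi_i}\le\ell .
\]
In particular, $k_\one=mh/\ell$ and $\alpha_\one=\pi_0\ell$.

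\subsection{Outline and contributions}

Section~\ref{sec-control} contains the main result. For every model and every free direction, $\bFDP_\psi(\hat t)$ has mean at most $\alpha_\psi$ and exceeds $\alpha_\psi$ by at most order $k_\psi^{-1/2}$. A matching lower bound holds when the thresholds stay away from $0$ and $1$. The upper bound extends to all approximate maximizers at once, and to a procedure that estimates the null proportions and tolerates conservative nulls.

The denominator in \eqref{eq-bfdp} is fixed by a first-order condition, much as in the subgroup guarantees of \citet{gibbs} for conformal prediction. The difficulty lies in the numerator, because the objective is not concave and its maximizer need not be stable. We handle it with a coupling argument.

Section~\ref{sec-regret} bounds the regret relative to the Bayes rule with side information, and Section~\ref{sec-discussion} discusses limitations. The complexity of the model enters the regret bound and none of the error guarantees.

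\section{Finite-sample control at the boundary}\label{sec-control}

\subsection{The last rejection}

We begin with a simpler statement that needs neither smoothing nor weights. Let $\cG\subset\R^m$ be a finite set of any size, with any penalty $J$. Choose $\hat t=\hat g+\hat s\one$ to maximize
\begin{equation}\label{eq-hard}
\sum_{i=1}^m\Big(1\{p_i\le g_i+s\}-\frac{(g_i+s)_+}{\ell}\Big)-J(g),\qquad g\in\cG,\ s\in[-\infty,\infty).
\end{equation}
The last rejection $I$ is a rejected index that maximizes $p_i-\hat t_i$, with $I=0$ if nothing is rejected. Let $A=\#\{i:\hat t_i>0\}/m$.

\begin{proposition}\label{prop-hard}
Under \eqref{eq-model}, $\E\big[A\cdot1\{I\in\cH\}\big]\le\pi_0\ell$.
\end{proposition}

For $\cG=\{0\}$ this is the SL guarantee. The proof adapts the envelope argument in Lemma~2 of \citet{sxf}, who credit Lihua Lei with simplifying it.

\begin{proof}
Fix $i\in\cH$ and all the other $p$-values. The maximum $\Phi(p_i)$ of \eqref{eq-hard} is the maximum over $g\in\cG$ and $S\subseteq\{1,\ldots,m\}$ of
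\[
\Phi_{g,S}(p_i)=|S|-\frac1\ell\sum_{j=1}^m\Big(g_j+\max_{r\in S}(p_r-g_r)\Big)_+-J(g),
\]
where $\max\emptyset=-\infty$. These functions are continuous, piecewise linear and non-increasing. Outside a finite set of values of $p_i$, they and $\Phi$ are differentiable, and $\Phi'$ is the derivative of any one that attains the maximum. If $I=i$, optimality forces $\hat s=p_i-\hat g_i$, and the function indexed by $\hat g$ and the rejection set has slope at most $-mA/\ell$. Hence
\[
\int_0^1A\cdot1\{I=i\}\,dp_i\le\frac\ell m\big(\Phi(0)-\Phi(1)\big)\le\frac\ell m,
\]
because changing $p_i$ changes \eqref{eq-hard} by at most one. Take expectations and sum over $i\in\cH$.
\end{proof}

The factor $A$ cannot be dropped. If $J=0$ and $\cG$ can single out any one hypothesis, the procedure rejects something whenever $\min_ip_i<\ell$. Under the global null, its last rejection is then false with probability tending to one.

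\subsection{Main result}

Proposition~\ref{prop-hard} concerns one hypothesis and averages over repeated experiments. It leaves open whether the boundary fitted in a given experiment is trustworthy. Our main theorem answers that question.

\begin{theorem}\label{thm-main}
Assume \eqref{eq-model}. Let $(\cT,J)$ be any model, let $\hat t$ be any measurable maximizer of \eqref{eq-objective}, and let $\psi$ be a free direction.
\begin{enumerate}[(a)]
\item For every $\theta\in[0,1)$,
\begin{equation}\label{eq-mgf}
\E\exp\big\{\theta\,k_\psi\,\bFDP_\psi(\hat t)\big\}\le(1-\theta)^{-\alpha_\psi k_\psi}.
\end{equation}
In particular $\E\,\bFDP_\psi(\hat t)\le\alpha_\psi$, and for every $x>0$,
\begin{equation}\label{eq-upper}
\P\bigg\{\bFDP_\psi(\hat t)>\alpha_\psi+\sqrt{\frac{2\alpha_\psi x}{k_\psi}}+\frac{x}{k_\psi}\bigg\}\le e^{-x}.
\end{equation}
\item Fix $b\in(0,\frac12]$ with $\eps_b\coloneqq3e^{-b/h}<1$. Let $E_b$ be the event that $\hat t_i\in[b,1-b]$ whenever $\psi_i>0$. Then $A_\psi(\hat t)\ge1-\eps_b$ on $E_b$, and for every $x>0$,
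\[
\P\bigg(E_b\cap\bigg\{\bFDP_\psi(\hat t)<(1-\eps_b)\alpha_\psi-\sqrt{\frac{2\alpha_\psi x}{k_\psi}}\bigg\}\bigg)\le e^{-x}.
\]
\end{enumerate}
\end{theorem}

The right side of \eqref{eq-mgf} is the moment generating function of a Gamma variable with shape $\alpha_\psi k_\psi$. By a union bound, \eqref{eq-upper} holds for $M$ subgroups simultaneously when $x$ is replaced by $x+\log M$ inside the probability. The analyst pays for the number of subgroups she checks and pays nothing for the boundaries she searched over.

Uniform convergence cannot yield this theorem. Take $\cT=\{g+s\one:\|g\|_\infty\le r,\ s\in\R\}$ with $h\ll r<\frac12$, so that every hypothesis has its own parameter. One member of $\cT$ passes through every $p$-value in $[0,2r]$, and its null margin mass has mean at least $|\cH|r/2$. At the maximizer, we will show that the mean is at most $|\cH|h$. The proof must therefore use optimality, which it does through the following lemma.

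\begin{lemma}\label{lem-key}
Let $a_1,p_1,\ldots,a_n,p_n$ be independent, with $a_i\sim\textnormal{Exp}(1)$ and $p_i$ uniform on an interval of length $l_i$. Fix $t^1,\ldots,t^N\in\R^n$ and $B_1,\ldots,B_N\in\R$. Let $\hat\jmath$ be the smallest maximizer of
\[
\Lambda_j(a,p)\coloneqq\sum_{i=1}^na_i\,\sigma\Big(\frac{t^j_i-p_i}{h}\Big)+B_j,
\]
and write $\hat w_i=w_i(t^{\hat\jmath})$.
\begin{enumerate}[(a)]
\item If all $\theta_i\in[0,1)$, then
\[
\E\exp\Big\{\sum_i\theta_i\hat w_i\Big\}\le\prod_i\Big(1-\frac h{l_i}\log(1-\theta_i)\Big).
\]
\item Suppose all the intervals are $[0,1]$ and all $\theta_i\in[-1,0]$. Suppose also that $t_i^j\in[b,1-b]$ for every $j$ whenever $\theta_i\ne0$, with $b$ as in Theorem~\ref{thm-main}. Then
\[
\E\exp\Big\{\sum_i\theta_i\hat w_i\Big\}\le\prod_i\big(1-(1-\eps_b)h\log(1-\theta_i)\big).
\]
\end{enumerate}
\end{lemma}

We first deduce the theorem from the lemma.

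\begin{proof}[Proof of Theorem~\ref{thm-main}]
Since $\psi$ is free, the smooth function $s\mapsto\Lambda(\hat t+sh\psi)$ is maximized at zero. Its derivative there is $W_\psi(\hat t)-k_\psi A_\psi(\hat t)$, which must vanish. Therefore
\begin{equation}\label{eq-foc}
k_\psi\,\bFDP_\psi(\hat t)=V_\psi(\hat t)\eqqcolon V.
\end{equation}
Put $\mu=h\sum_{i\in\cH}\psi_i=\alpha_\psi k_\psi$. Conditional on the non-null pairs $(a_i,p_i)$, the objective has the form in Lemma~\ref{lem-key}, with the non-null terms, the costs and the penalty absorbed into $B$. Take $\theta_i=\theta\psi_i$. By convexity, $-\log(1-\theta\psi_i)\le-\psi_i\log(1-\theta)$, so
\begin{equation}\label{eq-Vmgf}
\E e^{\theta V}\le\prod_{i\in\cH}\big(1-\psi_ih\log(1-\theta)\big)\le(1-\theta)^{-\mu}.
\end{equation}
Lemma~\ref{lem-key} gives this for a finite model and its first maximizer. Lemma~\ref{lem-limit} in the Appendix extends it to every model and every maximizer.

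This proves \eqref{eq-mgf}, and letting $\theta\downarrow0$ gives $\E V\le\mu$. It also gives $\log\E e^{\theta(V-\mu)}\le\mu\theta^2/\{2(1-\theta)\}$. The Chernoff bound then yields $\P\{V>\mu+\sqrt{2\mu x}+x\}\le e^{-x}$ \citep[Section~2.4]{blm}, which is \eqref{eq-upper}.

For (b), note that $C'\ge1-2e^{-b/h}$ on $[b,1-b]$. On $E_b$, the vector $\hat t$ also maximizes $\Lambda$ over the members of $\cT$ that lie in $[b,1-b]$ on the support of $\psi$. Put $\mu'=(1-\eps_b)\mu$. Lemma~\ref{lem-key}(b), again extended by Lemma~\ref{lem-limit}, gives
\[
\E\big[1_{E_b}e^{-\theta V}\big]\le(1+\theta)^{-\mu'}\le e^{-\mu'\theta+\mu'\theta^2/2},\qquad\theta\in[0,1].
\]
If $2x\le\mu'$, Markov's inequality with $\theta=\sqrt{2x/\mu'}$ shows that $E_b\cap\{V<\mu'-\sqrt{2\mu'x}\}$ has probability at most $e^{-x}$. Otherwise this event is empty. Since $\mu'\le\mu$, the claim follows.
\end{proof}

To prove Lemma~\ref{lem-key}, we build for each candidate $j$ an artificial data set with too much weight near the boundary $t^j$. The data sets are coupled so that at most one candidate is selected on its own data set. A change of measure turns this into the desired inequality.

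\begin{proof}[Proof of Lemma~\ref{lem-key}]
{\em Step 1: A transformation of one observation.} Fix $\theta<1$ and put $\beta=(1-\theta)^{-1/2}$. For $u,t\in\R$, write $X=e^{u/h}$, $Y=e^{t/h}$ and
\[
P=(X+\beta Y)(\beta X+Y),\qquad Q=X^2+2\beta XY+Y^2,\qquad\zeta=\frac{(\beta^2-1)XY}{P}.
\]
Expanding $P$ shows that
\[
1+\zeta=\frac{\beta Q}{P}>0,\qquad1-\zeta=\frac{\beta X^2+2XY+\beta Y^2}{P}>0.
\]
Define $G_t(a,u)=(a^t,p^t)$ by
\begin{equation}\label{eq-map}
a^t=(1+\zeta)\,a,\qquad p^t=u+h\log\frac{X+\beta Y}{\beta X+Y}.
\end{equation}
Then $|p^t-u|\le h|\log\beta|$ and
\[
\frac{\partial p^t}{\partial u}=1+\frac{X}{X+\beta Y}-\frac{\beta X}{\beta X+Y}=1-\zeta .
\]
So $G_t$ is a diffeomorphism of $(0,\infty)\times\R$ with Jacobian $1-\zeta^2\le1$.

Let $\tilde X=e^{p^t/h}=X(X+\beta Y)/(\beta X+Y)$, and let $Y'=e^{t'/h}$ for a second threshold $t'$. We have
\[
\tilde X+Y=\frac{Q}{\beta X+Y},\qquad\tilde X+Y'=\frac{X^2+\beta X(Y+Y')+YY'}{\beta X+Y}.
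\]
Substituting these expressions gives the identity on which the proof rests:
\begin{equation}\label{eq-exchange}
\begin{aligned}
a^t\Big\{\sigma\Big(\frac{t-p^t}{h}\Big)-\sigma\Big(\frac{t'-p^t}{h}\Big)\Big\}
&=\frac{a^t\tilde X(Y-Y')}{(\tilde X+Y)(\tilde X+Y')}\\
&=\frac{a\beta X\,(Y-Y')}{X^2+\beta X(Y+Y')+YY'}.
\end{aligned}
\end{equation}
The last expression is antisymmetric in $(t,t')$.

Finally, put $\kappa^t=\kappa((t-p^t)/h)=\tilde XY/(\tilde X+Y)^2=XYP/Q^2$. Since $\theta=1-\beta^{-2}$ has the same sign as $\zeta$,
\begin{equation}\label{eq-tilt}
\frac{a^t-a}{a^t}=\frac{(\beta^2-1)XY}{\beta Q}=\theta(1+\zeta)\kappa^t\ge\theta\kappa^t .
\end{equation}

{\em Step 2: The artificial data.} For each $i$, use Step~1 with $\theta=\theta_i$. We choose an interval $I_i^*$, the same for all $j$, whose image under $u\mapsto p^{t}$ covers the support of $p_i$ for each $t=t_i^j$.

In case (a), $\beta\ge1$. We extend the support by $h\log\beta$ at both ends, which suffices because $|p^t-u|\le h\log\beta$. Then $|I_i^*|=l_i-h\log(1-\theta_i)$.

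In case (b), $\beta=e^{-\gamma}$ with $1\le e^{2\gamma}\le2$. We shorten $[0,1]$ by $(1-\eps_b)h\gamma$ at both ends, so that $|I_i^*|=1-(1-\eps_b)h\log(1-\theta_i)$. This is positive because $\eps_b<1$ forces $h<\frac12$. There is nothing to check if $\gamma=0$. Otherwise, at the left endpoint $u$ we have $r\coloneqq X/Y\le e^{\gamma-b/h}$, and
\begin{align*}
\frac{u-p^t}{h}=\log\frac{1+re^{-\gamma}}{r+e^{-\gamma}}
&=\int_0^\gamma\Big(1-\frac{re^s}{1+re^s}-\frac{re^{-s}}{1+re^{-s}}\Big)ds\\
&\ge\gamma\big(1-(e^{2\gamma}+1)e^{-b/h}\big)\ge(1-\eps_b)\gamma .
\end{align*}
The left endpoint is thus mapped to a point at most $0$. By symmetry, the right endpoint is mapped to a point at least $1$.

Now draw independent $a_i^*\sim\textnormal{Exp}(1)$ and $u_i^*\sim\textnormal{Unif}(I_i^*)$, and set
\[
Z^j=\big(G_{t_i^j}(a_i^*,u_i^*)\big)_{i=1}^n,\qquad j=1,\ldots,N.
\]
The density of the $i$th coordinate of $Z^j$ at $(a^t,p^t)$ is $e^{-a}/\{|I_i^*|(1-\zeta^2)\}$. By \eqref{eq-tilt}, this is at least $e^{-a^t}\exp(\theta_ia^t\kappa^t)/|I_i^*|$. The real observation $(a_i,p_i)$ has density $e^{-a^t}/l_i$ on its support, and this support is covered. It follows that
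\begin{equation}\label{eq-change}
\P\{\hat\jmath(Z^j)=j\}\ge\Big(\prod_i\frac{l_i}{|I_i^*|}\Big)\,\E\Big[1\{\hat\jmath=j\}\exp\Big\{\sum_i\theta_iw_i(t^j)\Big\}\Big].
\end{equation}

{\em Step 3: At most one candidate wins.} Suppose $\hat\jmath(Z^j)=j$ and $\hat\jmath(Z^{j'})=j'$ for some $j<j'$. Ties go to the smaller index, so
\[
\Lambda_j(Z^j)-\Lambda_{j'}(Z^j)\ge0,\qquad\Lambda_{j'}(Z^{j'})-\Lambda_j(Z^{j'})>0.
\]
Add the two left sides. The constants $B_j$ and $B_{j'}$ cancel, and by \eqref{eq-exchange} so do the two contributions of each coordinate $i$. The sum is zero, a contradiction. Hence the events $\{\hat\jmath(Z^j)=j\}$ are disjoint. Summing \eqref{eq-change} over $j$ gives $\E\exp\{\sum_i\theta_i\hat w_i\}\le\prod_i|I_i^*|/l_i$, which proves both parts.
\end{proof}

\begin{remark}[The price of learning]
The bound \eqref{eq-Vmgf} does not need $\psi$ to be free. For $\psi=\one$, small $h$ and a fixed boundary well inside $(0,1)$, the variable $V$ has mean about $\mu$ and variance about $2\mu\int\kappa^2=\mu/3$. Thus \eqref{eq-Vmgf} has the right mean, and its leading deviation term is within a factor $\sqrt3$ of the one for a model that learns nothing.
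\end{remark}

\begin{remark}[Bayesian interpretation]
Suppose the pairs $(H_i,p_i)$ are random and independent, with uniform nulls. Given the $p$-values and weights, the mean of $V_\psi/W_\psi$ is the average lfdr over the margin, weighted by $\psi_iw_i$. By Jensen's inequality, $A_\psi$ times this average obeys Theorem~\ref{thm-main}(a) with $\ell$ in place of $\alpha_\psi$.
\end{remark}

\begin{remark}[A Gaussian analogue]
Let $Z\sim\mathcal N(0,I)$, let $\hat v$ be the first maximizer of $\langle v,Z\rangle+B(v)$ over a finite set, and let $\Omega$ be antisymmetric. Step~3 applies to $Z^v=Z+\Omega v$ and gives $\E\exp\{\langle\Omega\hat v,Z\rangle-\|\Omega\hat v\|^2/2\}\le1$. This is close in spirit to change-of-variables formulas for monotone shifts \citep{uz}, and the addition of two optimality inequalities is familiar from mechanism design \citep{rochet}. The map \eqref{eq-map} plays the role of $\Omega$ for uniform $p$-values, with the weight $a_i$ supplying a second coordinate.
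\end{remark}

\subsection{Inexact optimization}

The objective is not concave, so in practice we may only get near its maximum. The guarantee degrades gradually, and it covers all nearly optimal boundaries at once.

\begin{theorem}\label{thm-approx}
Assume \eqref{eq-model}, and let $\psi$ be free in the model $(\cT,J)$. Fix $\eta,x>0$, and let $q=\alpha_\psi+\sqrt{2\alpha_\psi x/k_\psi}+x/k_\psi$. With probability at least $1-e^{-x}$, every $t\in\cT$ with $\Lambda(t)\ge\sup_{\cT}\Lambda-\eta$ satisfies
\[
\bFDP_\psi(t)\le q+5\sqrt{\frac{q\eta}{k_\psi}}+\frac{10\eta}{k_\psi}.
\]
\end{theorem}

The proof is in the Appendix. The objective is measured in discoveries, so an algorithm may fall short of the optimum by $o(k_\psi)$ discoveries at vanishing cost. The analyst may also choose among such solutions after inspecting the data.

\subsection{Estimating the null proportions}\label{sec-adaptive}

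Running the procedure at $\ell=\alpha$ is conservative where nulls are scarce. Following \citet{storey}, we fix $\lambda\in(0,1)$ and use $1\{p_i>\lambda\}/(1-\lambda)$ as a stand-in for $1-H_i$. For a single threshold, such corrections were studied by \citet{sxf} and \citet{mostow}. With $C_\lambda(t)=\int_0^\lambda\sigma((t-u)/h)\,du$, we now maximize
\begin{equation}\label{eq-adaptive}
\Lambda^\lambda(t)\coloneqq\sum_{i=1}^m\Big\{1\{p_i\le\lambda\}\,a_i\,\sigma\Big(\frac{t_i-p_i}{h}\Big)-\frac{1\{p_i>\lambda\}}{\alpha(1-\lambda)}\,C_\lambda(t_i)\Big\}-J(t)
\end{equation}
and reject when $p_i\le\min\{\hat t_i,\lambda\}$. Define $\bFDP^\lambda_\psi$ as in \eqref{eq-bfdp}, with each $w_i$ multiplied by $1\{p_i\le\lambda\}$ and with $A_\psi$ replaced by $A_\psi^\lambda$, where
\[
A^\lambda_\psi(t)\coloneqq\frac{\sum_i\psi_i1\{p_i>\lambda\}C_\lambda'(t_i)}{1+\sum_i\psi_i1\{p_i>\lambda\}},\qquad
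\hat k_\psi\coloneqq\frac{h\big(1+\sum_i\psi_i1\{p_i>\lambda\}\big)}{\alpha(1-\lambda)}.
\]

\begin{theorem}\label{thm-adaptive}
Suppose the null $p$-values are independent of each other and of the non-null vector, and that each has a non-decreasing density on $[0,1]$. Let $h\le1-\lambda$. For any model, any measurable maximizer $\hat t$ of \eqref{eq-adaptive} and any free direction $\psi$, we have $\E\,\bFDP_\psi^\lambda(\hat t)\le\alpha$. Moreover, for every $x>0$,
\[
\P\bigg\{\bFDP^\lambda_\psi(\hat t)>\alpha+\sqrt{\frac{8\alpha x}{\hat k_\psi}}+\frac{5x}{\hat k_\psi}\bigg\}\le2e^{-x}.
\]
\end{theorem}

The proof is in the Appendix. The null densities may differ from one another, and they include those of one-sided Gaussian tests with means inside the null. Some condition beyond super-uniformity is to be expected, since SL itself can fail badly for general super-uniform nulls \citep{xsf,li}.

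\section{Regret analysis}\label{sec-regret}

We next check that the boundary is also close to the best one. Suppose the pairs $(H_i,p_i)$ are independent, with $\P\{H_i=0\}=\pi_{0i}$, uniform nulls and continuous marginal cdfs $F_i$. The weighted classification loss of a rejection set $\mathcal R$ is
\[
L(\mathcal R)=\frac1m\sum_{i\in\mathcal R}\Big(\frac{1-H_i}{\alpha}-1\Big).
\]
Its mean is minimized by rejecting when the lfdr is at most $\alpha$ \citep{suncai}. We assume that this oracle has the form $\mathcal R^*=\{i:p_i\le\tau_i\}$ with $\tau_i\in[0,\lambda]$. Using the threshold $s$ in place of $\tau_i$ costs
\[
\rho_i(s)\coloneqq F_i(\tau_i)-F_i(s)-\frac{\pi_{0i}}{\alpha}(\tau_i-s).
\]
Write $[s]$ for the projection of $s$ onto $[0,\lambda]$, and define
\[
D(t)^2\coloneqq\frac1m\sum_i([t_i]-\tau_i)^2,\qquad
\Delta^2\coloneqq\frac1m\sum_i\Big(\frac{1-F_i(\lambda)}{1-\lambda}-\pi_{0i}\Big)^2.
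\]
The quantity $\Delta$ is the usual bias of Storey's estimator. It vanishes if no non-null $p$-value can exceed $\lambda$.

\begin{theorem}\label{thm-regret}
In this setting, let $J=0$ and $h\le1$, and assume that
\begin{enumerate}[(i)]
\item $c_-(s-\tau_i)^2\le\rho_i(s)\le c_+(s-\tau_i)^2$ for all $i$ and $s\in[0,\lambda]$, where $c_->0$;
\item the coordinatewise projection of $\cT$ onto $[-1,2]^m$ is covered by $N$ sup-norm balls of radius $h^3$;
\item $\Lambda^\lambda(\hat t)\ge\sup_\cT\Lambda^\lambda-\eta$ for a constant $\eta\ge0$.
\end{enumerate}
Then $\hat{\mathcal R}=\{i:p_i\le[\hat t_i]\}$ satisfies
\[
\E\big[L(\hat{\mathcal R})-L(\mathcal R^*)\big]\le K\bigg\{\inf_{t\in\cT}D(t)^2+\Big(\frac{\log2N}{m}\Big)^{2/3}+h^2+\Delta^2+\frac\eta m\bigg\},
\]
where $K$ depends only on $\alpha,\lambda,c_-$ and $c_+$.
\end{theorem}

The proof, in the Appendix, is a standard localization argument. Take $\Delta=\eta=0$ for illustration. If the oracle and the model use a common threshold and $h=m^{-1/3}$, we recover the $m^{-2/3}$ regret of \citet{sxf} up to a logarithm.

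Suppose instead that $\tau_i=\tau(z_i)$ for covariates $z_i\in[0,1]^d$, with $\tau$ in a H\"older ball of smoothness $\nu$. This ball has a sup-norm $h$-net of log-cardinality $O(h^{-d/\nu})$ \citep[Theorem~2.7.1]{vw}. Let $\cT$ consist of the net plus an intercept, and take $h=m^{-\nu/(3\nu+d)}$. The regret is then
\[
O\big(m^{-2\nu/(3\nu+d)}\big),
\]
the square of the rate in the corresponding level set problem \citep{tsybakov}. It deteriorates as $d$ grows. In contrast, if the null proportions are bounded below, the deviation term in Theorem~\ref{thm-adaptive} for $\psi=\one$ is of order $(mh)^{-1/2}\le m^{-1/3}$ in every dimension. That theorem also remains valid if the smoothness assumption is wrong.

\section{Discussion}\label{sec-discussion}

The exactness of the support line might seem to come from its having only one parameter. Our results attribute it to maximization. A boundary chosen to maximize \eqref{eq-objective} has about as many nulls near it as a boundary chosen in advance, however large the class from which it came. An analyst can therefore fit a rich model to all her data and still certify, for the experiment at hand and in each free subgroup, the error rate among her borderline decisions.

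The guarantee has limits. It is an average along the boundary within each free direction, so it does not bound the lfdr at every covariate value. Nor does it control the FDR of the interior, where overfitting can be real. It is weak in directions for which $A_\psi$ is small, as the example after Proposition~\ref{prop-hard} suggests it must be. We give no algorithm that is sure to reach a small optimization error in a general model, and we have not studied the procedure by simulation.

Two questions seem especially worth pursuing. Proposition~\ref{prop-hard} needs no random weights, but we do not know whether the $k^{-1/2}$ rate in Theorem~\ref{thm-main} holds without them. It would also be useful to find a counterpart of \eqref{eq-exchange} for sign-symmetric nulls, which could bring the same freedom to knockoff methods.

\appendix
\section{Proofs}

\subsection{General models and inexact optimization}

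Let $(a_i,p_i)_{i\le n}$ be as in Lemma~\ref{lem-key}, and let $\psi\in[0,1]^n$. Let $\mathcal C$ be any nonempty set of pairs $(t,B)\in[-\infty,\infty]^n\times\R$ with $B$ bounded above. Define
\[
\Phi(s)=\sup_{(t,B)\in\mathcal C}\bigg\{\sum_{i=1}^na_i\,\sigma\Big(\frac{t_i-p_i}{h}+s\psi_i\Big)+B\bigg\},\qquad V(t)=\sum_{i=1}^n\psi_iw_i(t).
\]
Because $|\kappa'|\le\kappa$, we have $e^{-|s|}\le\kappa(u+s)/\kappa(u)\le e^{|s|}$. Integrating and using $\psi_i\le1$, we obtain for $\eps>0$
\begin{equation}\label{eq-shift}
\begin{aligned}
\sigma(u+\eps\psi_i)-\sigma(u)&\ge(1-e^{-\eps})\,\psi_i\kappa(u),\\
(1-e^{-\eps})\,\psi_i\kappa(u)\le\sigma(u)-\sigma(u-\eps\psi_i)&\le(e^\eps-1)\,\psi_i\kappa(u).
\end{aligned}
\end{equation}
These bounds also hold for $u=\pm\infty$.

\begin{lemma}\label{lem-limit}
\begin{enumerate}[(a)]
\item For $\theta\in[0,1)$ and $\eps>0$,
\[
\E\exp\Big\{\theta\,\frac{\Phi(\eps)-\Phi(0)}{\eps}\Big\}\le\prod_i\Big(1-\frac{\psi_ih}{l_i}\log(1-\theta)\Big).
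\]
The same bound holds for $\E e^{\theta V(\hat t)}$ if $\hat t$ attains the supremum $\Phi(0)$.
\item Suppose the $p_i$ are uniform on $[0,1]$, and that $t_i\in[b,1-b]$ throughout $\mathcal C$ whenever $\psi_i>0$, with $b$ as in Theorem~\ref{thm-main}. If $\hat t$ attains $\Phi(0)$ on an event $E$, then for $\theta\in[0,1]$,
\[
\E\big[1_Ee^{-\theta V(\hat t)}\big]\le(1+\theta)^{-(1-\eps_b)h\sum_i\psi_i}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a dense sequence in $\mathcal C$. Define $\Phi_N$ using its first $N$ terms, with thresholds truncated to $[-N,N]$. Since $\sigma$ is continuous on $[-\infty,\infty]$, we have $\Phi_N(s)\to\Phi(s)$ for every $s$ and every data set.

As a maximum of finitely many smooth functions with bounded derivatives, $\Phi_N$ is Lipschitz. At almost every $s$, its derivative equals the derivative $V_N(s)$ of the first function attaining the maximum. For each fixed $s$, this $V_N(s)$ is the variable $\sum_i\psi_i\hat w_i$ of Lemma~\ref{lem-key} for the shifted list $t^j+sh\psi$. Jensen's inequality and Lemma~\ref{lem-key}(a) give
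\[
\E\exp\Big\{\theta\,\frac{\Phi_N(\eps)-\Phi_N(0)}{\eps}\Big\}\le\frac1\eps\int_0^\eps\E e^{\theta V_N(s)}\,ds\le\prod_i\Big(1-\frac h{l_i}\log(1-\theta\psi_i)\Big).
\]
Now use $-\log(1-\theta\psi_i)\le-\psi_i\log(1-\theta)$ and Fatou's lemma to get the first claim. By \eqref{eq-shift}, a maximizer satisfies $(1-e^{-\eps})V(\hat t)\le\Phi(\eps)-\Phi(0)$. Letting $\eps\downarrow0$ completes (a).

For (b), argue in the same way on $[-\eps,0]$, where the relevant shifted thresholds lie in $[b',1-b']$ with $b'=b-\eps h$. For small $\eps$, Lemma~\ref{lem-key}(b) and the inequality $\log(1+\theta\psi_i)\ge\psi_i\log(1+\theta)$ give
\[
\E\exp\Big\{-\theta\,\frac{\Phi(0)-\Phi(-\eps)}{\eps}\Big\}\le(1+\theta)^{-(1-\eps_{b'})h\sum_i\psi_i}.
\]
On $E$, \eqref{eq-shift} gives $\Phi(0)-\Phi(-\eps)\le(e^\eps-1)V(\hat t)$. Let $\eps\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-approx}]
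Drop the subscript $\psi$, and put $Q=kq$ and $\eps=\sqrt{\eta/(Q+\eta)}\in(0,1)$. Condition on the non-null pairs and define $\Phi$ from the null coordinates, so that $\Phi(0)=\sup_\cT\Lambda$. By Lemma~\ref{lem-limit}(a) and the Chernoff bound used for \eqref{eq-upper}, the event $\Phi(\eps)-\Phi(0)\le\eps Q$ has probability at least $1-e^{-x}$.

On this event, take any $t$ with $\Lambda(t)\ge\Phi(0)-\eta$. By \eqref{eq-shift}, $\Phi(\eps)\ge\Lambda(t)+(1-e^{-\eps})V(t)$, so
\[
V(t)\le\frac{\eps Q+\eta}{1-e^{-\eps}}.
\]
Since $\psi$ is free, applying \eqref{eq-shift} to the soft rejections and under the integral defining $C$ gives
\[
\eta\ge\Lambda(t-\eps h\psi)-\Lambda(t)\ge(1-e^{-\eps})\,kA(t)-(e^\eps-1)W(t).
\]
Thus $kA(t)\le e^\eps W(t)+\eta/(1-e^{-\eps})$. Multiply by $V(t)/W(t)\le1$, and use $e^\eps\le1+2\eps$ and $1/(1-e^{-\eps})\le(1+\eps)/\eps$, to obtain
\[
k\,\bFDP(t)\le e^\eps V(t)+\frac{\eta}{1-e^{-\eps}}\le(1+\eps)(1+2\eps)Q+\frac{2(1+\eps)^2\eta}{\eps}.
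\]
We have $\eps Q\le\sqrt{Q\eta}$, $\eps^2Q\le\eta$ and $\eta/\eps\le\sqrt{Q\eta}+\eta$. The right side is therefore at most $Q+5\sqrt{Q\eta}+10\eta$.
\end{proof}

\subsection{Estimation of the null proportions}

\begin{proof}[Proof of Theorem~\ref{thm-adaptive}]
As in \eqref{eq-foc}, the first-order condition gives $\bFDP_\psi^\lambda(\hat t)=V/\hat k_\psi$, where $V=\sum_{i\in\cH}\psi_iw_i(\hat t)1\{p_i\le\lambda\}$. Write
\[
\gamma=\frac h{1-\lambda}\le1,\qquad S=\sum_{i\in\cH}\psi_i1\{p_i>\lambda\},\qquad\hat\mu=\alpha\hat k_\psi\ge\gamma(1+S).
\]
For each null $i$ with density $f_i$, draw $v_i$ uniformly on $(0,f_i(p_i))$. Given $v_i$ and the event $p_i\le\lambda$, the $p$-value is uniform on $\{u\le\lambda:f_i(u)>v_i\}$. This set is an interval, of length $l_i$ say. Put $r_i=1\{p_i\le\lambda\}/l_i$. Since $(p_i,v_i)$ is uniform under the graph of the non-decreasing function $f_i$,
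\begin{equation}\label{eq-layer}
h\,\E r_i=h\sup_{u<\lambda}f_i(u)\le\gamma\,\P\{p_i>\lambda\}.
\end{equation}
Let $\mathcal F$ be generated by the non-null pairs, the $v_i$ and the indicators $1\{p_i\le\lambda\}$. Conditional on $\mathcal F$, Lemma~\ref{lem-limit}(a) applies to the nulls with $p_i\le\lambda$ and gives
\begin{equation}\label{eq-cond}
\E[e^{\theta V}\mid\mathcal F]\le\prod_{i\in\cH}\big(1-\psi_ihr_i\log(1-\theta)\big).
\end{equation}

Letting $\theta\downarrow0$ shows that $\E[V\mid\mathcal F]\le h\sum_{i\in\cH}\psi_ir_i$. Let $S_{-i}$ be $S$ without its $i$th term. By independence and \eqref{eq-layer},
\[
\E\frac V{\hat\mu}\le\sum_{i\in\cH}\E\frac{\psi_ihr_i}{\gamma(1+S_{-i})}\le\E\sum_{i\in\cH}\frac{\psi_i1\{p_i>\lambda\}}{1+S_{-i}}\le1,
\]
where the last step uses $1+S_{-i}\ge S$. This proves the bound on the mean.

Put $\bar\mu=\gamma\,\E S$. The factors in \eqref{eq-cond} are independent, so \eqref{eq-layer} gives $\E e^{\theta V}\le(1-\theta)^{-\bar\mu}$. Hence $V\le\bar\mu+\sqrt{2\bar\mu x}+x$ with probability at least $1-e^{-x}$. The multiplicative Chernoff bound gives $S\ge\E S-\sqrt{2x\,\E S}$ with probability at least $1-e^{-x}$. In that case $\bar\mu\le\hat\mu+\sqrt{2\bar\mu x}$, and so $\sqrt{\bar\mu}\le\sqrt{\hat\mu}+\sqrt{2x}$. On both events,
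\[
V\le\hat\mu+2\sqrt{2\bar\mu x}+x\le\hat\mu+\sqrt{8\hat\mu x}+5x.
\]
Divide by $\hat k_\psi$.
\end{proof}

\subsection{Regret}

We use Bernstein's inequality in the following form \citep[Theorem~2.10]{blm}. If independent variables satisfy $\sum_i\E|X_i|^n\le n!\,vc^{n-2}/2$ for all integers $n\ge2$, then $\sum_i(X_i-\E X_i)\le\sqrt{2vx}+cx$ with probability at least $1-e^{-x}$.

\begin{proof}[Proof of Theorem~\ref{thm-regret}]
The constant $K$ may change from line to line. For $s\in[0,\lambda]$, put
\[
Y_i(s)=a_i1\{p_i\le s\}-\frac{s\,1\{p_i>\lambda\}}{\alpha(1-\lambda)}.
\]
If $\xi$ is a standard logistic variable, the $i$th term of \eqref{eq-adaptive} is almost surely $\E_\xi Y_i([t_i+h\xi])$. Therefore $\hat t$ maximizes, to within $\eta/m$, the function
\[
Z(t)=\frac1m\sum_iZ_i(t),\qquad Z_i(t)=\E_\xi Y_i([t_i+h\xi])-Y_i(\tau_i).
\]

{\em Mean and moments.} We have
\[
\E[Y_i(s)-Y_i(\tau_i)]=-\rho_i(s)-\frac{s-\tau_i}{\alpha}\Big(\frac{1-F_i(\lambda)}{1-\lambda}-\pi_{0i}\Big).
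\]
Since $\E\xi^2<4$, the root mean square of $[t_i+h\xi]-\tau_i$ over $i$ and $\xi$ is within $2h$ of $D(t)$. Condition (i) and the Cauchy--Schwarz inequality then give
\[
-K\big(D(t)^2+h^2+\Delta^2\big)\le\E Z(t)\le-\frac{c_-}4D(t)^2+K(h^2+\Delta^2).
\]
Condition (i) also gives $|F_i(s)-F_i(\tau_i)|\le(c_++1/\alpha)|s-\tau_i|$. Together with $\E a_i^n=n!$, this yields $\sum_i\E|Z_i(t)|^n\le n!\,K^nm(D(t)+h)$ for $n\ge2$.

{\em Uniformity over the model.} Let $u=(x+\log N)/m$. With probability at least $1-2e^{-x}$, every center $g$ of the cover satisfies
\[
|Z(g)-\E Z(g)|\le K\big(\sqrt{(D(g)+h)u}+u\big)\le\frac{c_-}8D(g)^2+K(h^2+u^{2/3}+u),
\]
by Bernstein's and Young's inequalities. Suppose the projection of $t$ lies in the ball around $g$. Then $|D(t)-D(g)|\le h^3$. The soft rejection is $1/(4h)$-Lipschitz in the threshold, and projecting onto $[-1,2]$ changes it by at most $e^{-1/h}\le h^2$. So $|Z(t)-Z(g)|\le K(1+\bar a)h^2$, where $\bar a=m^{-1}\sum_ia_i$. Writing $r=(1+\bar a)h^2+\Delta^2+u^{2/3}+u$, we conclude that for all $t\in\cT$,
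\[
-K(D(t)^2+r)\le Z(t)\le-\frac{c_-}{16}D(t)^2+Kr.
\]
By (iii), it follows that
\begin{equation}\label{eq-dist}
D(\hat t)^2\le K\Big(\inf_{t\in\cT}D(t)^2+r+\frac\eta m\Big).
\end{equation}

{\em The realized loss.} If the projection of $\hat t$ lies in the ball around $g$, then $L(\hat{\mathcal R})-L(\mathcal R^*)\le m^{-1}\sum_iU_i(g)$, where
\[
U_i(g)=\Big(\frac{1-H_i}{\alpha}-1\Big)\big(1\{p_i\le[g_i]\}-1\{p_i\le\tau_i\}\big)+\frac1\alpha1\big\{[g_i-h^3]<p_i\le[g_i+h^3]\big\}.
\]
The first term has mean $\rho_i([g_i])$. For the second, note that $F_i(s')-F_i(s)\le\rho_i(s)+(s'-s)/\alpha$ when $0\le s\le s'\le\lambda$. With $d_i=|[g_i]-\tau_i|$, we obtain
\[
\E U_i(g)\le K(d_i^2+h^3),\qquad\E|U_i(g)|\le K(d_i+h^3),\qquad|U_i(g)|\le2/\alpha.
\]
By Bernstein's and Young's inequalities, $m^{-1}\sum_iU_i(g)\le K(D(g)^2+r)$ for all centers, with probability at least $1-e^{-x}$. Combining this with \eqref{eq-dist}, we have with probability at least $1-3e^{-x}$
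\[
L(\hat{\mathcal R})-L(\mathcal R^*)\le K\Big(\inf_{t\in\cT}D(t)^2+r+\frac\eta m\Big).
\]
If $\log2N\le m$, integrating this tail bound over $x$ and using $\E\bar a=1$ proves the theorem. Otherwise the claim is immediate, since the regret is at most $1/\alpha$.
\end{proof}

\end{document}
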